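# THE PRICE OF ALIGNING CONFIDENT PSEUDO LABELS: A SHARP BOUND OVER ALL KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under label shift, self-training can enlarge the training set by selecting confident target samples and reweighting them to match the source class in a kernel metric. The gain depends on the weights staying spread out. In this paper, we ask whether some kernel, possibly learned from the data, allows accurate alignment while keeping a constant fraction of the sample. The answer is negative, and we determine the loss up to absolute constants. Suppose that admitting more of $m$ ranked samples lowers the best attainable squared discrepancy by $\Delta$. Then at some cutoff, all weights within $\varepsilon\ge 1/m$ of the optimum have effective sample size $O\big(m/(1+\Delta\log^2(1/\varepsilon))\big)$. An analogous bound holds at most cutoffs where the discrepancy is falling. The results are deterministic and cover every normalized kernel, dimension and alignment algorithm. An explicit kernel attains the bound, even when the unselected pool has exactly the source distribution.

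## 1 INTRODUCTION

A classifier is often deployed where class proportions differ from those seen in training. Importance weighting corrects this label shift (Lipton et al., 2018; Azizzadenesheli et al., 2019), but uneven weights waste samples.

The paper *Alleviating Label Shift through Self-Trained Intermediate Distribution* proposes a remedy, called ALS. It adds the most confident target samples of each class to the source set. Since they are not typical of their class, it reweights them by Kernel Mean Matching (KMM). Its analysis bounds the excess alignment error by a negative power of the sample size, and then counts every selected sample in the generalization bound. The alignment weights remain inside a Rademacher term. Its experiments note that these weights become sparse without regularization, and that strong regularization may prevent alignment.

This trade-off could be a defect of the Gaussian kernel or of the ridge penalty. The classical theory of KMM does not decide the matter, because it assumes a bounded density ratio (Huang et al., 2006; Yu & Szepesvári, 2012), and a confidence threshold removes part of the support. We therefore ask: *how much of a confidence-selected sample can the best kernel and the best algorithm keep?*

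Let $\Delta$ be the squared discrepancy that is removed as the cutoff is relaxed, and let $\varepsilon$ be the alignment tolerance. We prove that the largest effective sample size that can be maintained across the cutoffs has order

$$\frac{m}{1+\Delta\log^2(1/\varepsilon)}. \tag{1}$$

The main difficulty is the sign constraint. With signed weights, the aligned means are projections onto nested affine spaces and have orthogonal increments. With nonnegative weights, samples enter and leave the support, and this orthogonality is lost. We replace it by a determinant that the optimality conditions force to be large and a matrix maximal inequality forces to be small.

**Contribution.** (1) The upper bound (1), with no assumption on the data, the ranking or the smoothness of the kernel. (2) Versions for typical cutoffs and for the ridge weights of ALS. (3) A construction that matches the dependence on $m$, $\Delta$ and $\varepsilon$. (4) A lower bound on the Rademacher term in the ALS guarantee.

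## 2 PROBLEM SETTING

**Selection and Alignment.** Fix one class. Let $x_1,\dots,x_m$ be the pool of target samples that may receive this pseudo label, in order of decreasing confidence. A selection ratio corresponds to a cutoff $j$, which keeps $x_1,\dots,x_j$.

Let $\varphi$ be a kernel mapping with $\|\varphi\|\le1$, and let $\nu$ be its mean over the source class, either empirical or population. The kernel and the ranking may depend on the data. Write $\mathcal U_j$ for the probability vectors supported on $\{1,\dots,j\}$, and set

$$\mathcal D(u)=\Big\|\sum_i u_i\varphi(x_i)-\nu\Big\|^2,\qquad E_j=\min_{u\in\mathcal U_j}\mathcal D(u).$$

Then $0\le E_m\le\dots\le E_1\le4$. The in-class weights of ALS are $\pi=ju$, and its alignment program is

$$V_j=\min_{u\in\mathcal U_j}\ \mathcal D(u)+\Lambda\|u\|^2, \tag{2}$$

where $\Lambda=\beta j^2$ in terms of the ALS parameter $\beta$. We take $\Lambda>0$, hold it fixed when comparing cutoffs, and denote the minimizer by $u^j$. The letter $C$ denotes absolute constants that may change between occurrences.

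**Effective Sample Size.** Following Kish (1965), let $\mathrm{ESS}(u)=\|u\|^{-2}$, which is at most $j$ on $\mathcal U_j$. A weighted average of independent unit-variance noise has variance $1/\mathrm{ESS}(u)$.

**Definition 1** *(Aligned Sample Size). For $\varepsilon\ge0$, let*

$$M_j(\varepsilon)=\max\{\mathrm{ESS}(u):u\in\mathcal U_j,\ \mathcal D(u)\le E_j+\varepsilon\}.$$

*For a cutoff $j_0<m$, the selection gap is $\Delta=E_{j_0}-E_m$.*

A bound on $M_j(\varepsilon)$ applies to every method that reaches tolerance $\varepsilon$, including box constraints, entropy penalties and early stopping. The tolerance is measured from the best discrepancy that the selected samples allow.

A constant gap arises naturally. Take a continuous characteristic kernel on a compact domain. If the first $j_0$ samples stay in a fixed closed set that misses part of the source class, and the whole pool becomes dense in its support, then $\Delta$ stays bounded away from zero.

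**Lipschitz Kernels.** For the usual kernels on regularly spread data, the loss is severe and easy to see.

**Proposition 1** *Let the kernel be $G$-Lipschitz in each argument.*

*(a) Suppose that $E_{j-h}-E_j\ge ah/m\ge2\varepsilon$ with $a>0$, and that each of the last $h$ selected samples is within $Rh/m$ of a sample of rank at most $j-h$. Then every $u\in\mathcal U_j$ with $\mathcal D(u)\le E_j+\varepsilon$ puts mass at least $a/(8GR)$ on those $h$ samples, and $M_j(\varepsilon)\le(8GR/a)^2h$.*

*(b) If $\|x_{i+1}-x_i\|\le R/m$ for all $i$, then $M_j(8GRh/m)\ge h$ for all $1\le h\le j$.*

With $h$ of order $\varepsilon m$, the effective sample size has order $\varepsilon m$, and a constant share of the weight sits on the least confident pseudo labels. A rough or learned kernel can escape this argument. The rest of the paper determines by how much. All proofs are in the appendix.

## 3 PROPOSED APPROACH

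The argument has three parts. (1) Bound the feature covariances of all windows ending at a cutoff by a single matrix. (2) Show that a discrepancy falling over many window lengths forces a large determinant, and compare the two. (3) Find cutoffs where this happens.

### 3.1 A MATRIX MAXIMAL INEQUALITY

**Proposition 2** *Let $(y_i)_{i\in\mathbb Z}$ be vectors in a finite-dimensional space, finitely many of them nonzero, and let $\theta>0$. There are matrices $S_j\succeq I$ such that, for all $j$ and all $1\le h\le m$,*

$$\frac1h\sum_{j-h<i\le j}y_iy_i^\top\preceq8\theta S_j,\qquad\text{and}\qquad\sum_j\log\det S_j\le\frac2\theta\sum_i\|y_i\|^2. \tag{3}$$

Neither the dimension nor the number of window lengths appears in (3).

### 3.2 THE WEIGHTS AT A STEEP CUTOFF

Fix $c_0\in(0,1)$ so small that

$$\sum_{i\ge0}2^{-i/2}\big(e^{c_0(i+1)}-1\big)^{1/2}<1, \tag{4}$$

and put $C_0=96/c_0$. Let $\mathcal I$ be an interval of ranks. Call a cutoff $j$ *$(s,L)$-steep in $\mathcal I$* if there are positive integers $h_1,\dots,h_L$ with $h_{k+1}\ge2h_k$, $(j-h_L,j]\subseteq\mathcal I$ and $j-h_L\ge\Lambda$, such that

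$$V_{j-h_k}-V_j\ \ge\ sh_k\ \ge\ C_0\Lambda\|u^j\|^2,\qquad k=1,\dots,L. \tag{5}$$

Thus the loss falls with slope at least $s$ over $L$ window lengths, and each fall dominates the penalty.

**Proposition 3** *(a) Every $(s,L)$-steep cutoff satisfies $\mathrm{ESS}(u^j)\le C/(sL)$.*

*(b) Given $\mathcal I$, $L$ and $\delta\in(0,1)$, there is a set of at most $\delta|\mathcal I|$ cutoffs, independent of $\Lambda$ and $s$, outside which every cutoff that is $(s,L)$-steep in $\mathcal I$ satisfies*

$$\mathrm{ESS}(u^j)\le\frac{C}{\delta sL^2}.$$

### 3.3 THE PRICE OF ALIGNMENT

The loss may fall very unevenly. Passing to a suitable subinterval removes the steepness assumption at the cost of a constant.

**Proposition 4** *Let $0<\Lambda\le j_0<m$. The ALS weights satisfy*

$$(V_{j_0}-V_m)\,\log^2\!\Big(\frac{m}{\max\{\Lambda,1\}}\Big)\,\min_{j_0<j\le m}\mathrm{ESS}(u^j)\le Cm.$$

Hence, if the loss falls by a constant, keeping a constant fraction of the pool at all these cutoffs requires $\Lambda$ to be at least of order $m$. Comparing arbitrary weights with ridge weights gives our main result.

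**Proposition 5** *Let $1/m\le\varepsilon\le1/2$.*

*(a) For every $j_0<m$, with $\Delta=E_{j_0}-E_m$,*

$$\min_{j_0<j\le m}M_j(\varepsilon)\le\frac{Cm}{1+\Delta\log^2(1/\varepsilon)}.$$

*(b) Let $\varepsilon\le1/16$ and $\delta\in(0,1)$. For $j\ge2\varepsilon^{1/4}m$, define the local slope*

$$a_j=\min\Big\{\frac{E_{j-h}-E_j}{h/m}:\ \varepsilon^{1/2}m\le h\le\varepsilon^{1/4}m\Big\}.$$

*All these cutoffs satisfy $a_jM_j(\varepsilon)\le Cm/\log(1/\varepsilon)$, and all but at most $\delta m$ of them satisfy*

$$a_jM_j(\varepsilon)\le\frac{Cm}{\delta\log^2(1/\varepsilon)}.$$

Smaller tolerances, including the exact solution with $\beta=0$, are covered by $M_j(\varepsilon)\le M_j(1/m)$. Propositions 3–5 also hold, with the same proofs, for signed weights that sum to one.

**Corollary 1** *Let the ALS training set have $N_0$ points. Suppose that two hypotheses have class-weighted losses differing by at least $\kappa$ at every pool sample. At the minimizing cutoff $j$ in Proposition 5(a), all weights $\pi=ju$ with $\mathcal D(u)\le E_j+\varepsilon$ give the weighted loss class an empirical Rademacher complexity of at least*

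$$\frac{\kappa j}{CN_0}\sqrt{\frac\Delta m}\,\log\frac1\varepsilon.$$

Suppose that $j_0$, $m$ and $N_0$ are proportional to the source size $n$, that $\Delta$ and $\kappa$ are bounded below, and that the tolerance is a negative power of $n$. The complexity is then at least of order $\log n/\sqrt n$. For a fixed finite hypothesis class with bounded weighted losses, the source sample alone gives $O(1/\sqrt n)$. At this cutoff, adding aligned pseudo labels therefore enlarges the Rademacher term for large $n$, whatever the kernel.

## 4 EXTREMAL EXAMPLES

**Attainment of the Bound.** In the next example, the pool has exactly the source mean embedding. The entire discrepancy is therefore created by selection.

**Proposition 6** *Let $d\ge2$ and $t\ge1$ be integers, $m=6dt$, $\varepsilon=1/d$ and $0<\Delta\le1/4$. There are features in the unit ball, with $\nu=\frac1m\sum_i\varphi(x_i)$, such that $E_{m/6}-E_m=\Delta$ and*

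$$M_j(\varepsilon)\ge\frac{m}{6\big(1+4\Delta(1+\log d)^2\big)}\qquad\text{for all }j\ge m/6.$$

*If $t=1$, the same bound holds for $M_j(0)$. If $d\ge12^4$, then $a_j\ge4\Delta$ for $m/4\le j\le m/3$.*

Thus Proposition 5(a) is sharp in $m$, $\Delta$ and $\varepsilon$, and the squared logarithm in part (b) is attained on a constant fraction of cutoffs. Kernel design can improve the effective sample size from the $\varepsilon m$ of Proposition 1 to $m/\log^2(1/\varepsilon)$, and no further.

**The Exceptional Cutoffs.** These cannot be removed from Proposition 5(b). Let $m=2^{L+1}-1$. Take $2^L$ zero features, followed by $2^k$ copies of the basis vector $e_k$ for $k=L-1,\dots,0$, and let $\nu=\frac14\sum_k(2^k/m)^{1/2}e_k$.

Spread the coefficient of $e_k$ evenly over its copies, and the remaining mass over the zeros. This gives $\mathcal D(u)=0$ and $\|u\|^2\le(L/16+2)/m$. Deleting the last $h<2^L$ samples removes complete groups of total size at least $h/2$, so $E_{m-h}\ge h/(32m)$. The cutoff $j=m$ therefore has slope bounded below and keeps order $m/\log m$ samples.

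## 5 RELATED WORK

**Kernel mean matching** was introduced by Huang et al. (2006) and analyzed under a bounded density ratio by Yu & Szepesvári (2012). Mou et al. (2023) study kernel-based estimation without overlap, with instance-optimal risk as the goal. Laghuvarapu et al. (2026) add a selection step to KMM to stabilize the weights. Zaytsev et al. (2026) observe experimentally that its effective sample size falls as overlap deteriorates. Trading balance against sample size is the subject of Zubizarreta (2015) and King et al. (2017), and Definition 1 is a kernel version of their criteria. We know of no earlier limit on this trade-off that holds for all kernels.

**Triangular factorization** is the closest mathematical precedent. For exact signed weights and a linearly falling discrepancy, the squared logarithm reflects the logarithmic growth of the factorization norm of the triangular all-ones matrix (Kwapień & Pełczyński, 1970; Mathias, 1993). The same norm governs private continual counting (Fichtenberger et al., 2023), and Proposition 6 uses a damped form of the square-root factorization employed there. Our upper bounds extend the phenomenon to nested convex hulls, approximate solutions and arbitrary loss profiles.

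**Matrix maximal inequalities** go back to Cuculescu (1971). Proposition 2 is a determinant form of this principle. We pass from martingales to intervals through two shifted grids, as in Mei (2007). The comparison of quadratic forms through determinants is borrowed from the elliptical potential method (Abbasi-Yadkori et al., 2011).

## 6 CONCLUSIONS

Confidence selection followed by accurate alignment loses effective sample size for every kernel. The least possible loss is a factor of order $1+\Delta\log^2(1/\varepsilon)$. The extremal kernel is constructed for this purpose, and the absolute constants are not optimized. The results concern the weights and the resulting complexity term. They do not give a lower bound on the test error of a particular classifier.

## REFERENCES

- Abbasi-Yadkori, Pál and Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Azizzadenesheli, Liu, Yang and Anandkumar. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.
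- Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1971.
- Fichtenberger, Henzinger and Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.
- Huang, Smola, Gretton, Borgwardt and Schölkopf. Correcting sample selection bias by unlabeled data. *NeurIPS*, 2006.
- King, Lucas and Nielsen. The balance-sample size frontier in matching methods for causal inference. *Am. J. Political Sci.*, 2017.
- Kish. *Survey Sampling*. Wiley, 1965.
- Kwapień and Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- Laghuvarapu, Deb and Sun. KMM-CP: Practical conformal prediction under covariate shift via selective kernel mean matching. arXiv:2603.26415, 2026.
- Lipton, Wang and Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
- Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
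- Mei. Operator valued Hardy spaces. *Mem. Amer. Math. Soc.*, 2007.
- Mou, Ding, Wainwright and Bartlett. Kernel-based off-policy estimation without overlap. arXiv:2301.06240, 2023.
- Yu and Szepesvári. Analysis of kernel mean matching under covariate shift. *ICML*, 2012.
- Zaytsev, Koldasbayeva and Serov. Reliable risk estimation with kernel mean matching under dependent sampling. arXiv:2610.18292, 2026.
- Zubizarreta. Stable weights that balance covariates for estimation with incomplete outcome data. *JASA*, 2015.

# A APPENDIX

## A.1 PROOFS OF THE PROPOSITIONS

### A.1.1 PROOF OF PROPOSITION 1

**Proof:** For probability vectors $u,u'$, we have $\mathcal D(u')-\mathcal D(u)=\sum_i(u_i'-u_i)g(x_i)$, where

$$g(x)=\Big\langle\sum_i(u_i+u_i')\varphi(x_i)-2\nu,\ \varphi(x)\Big\rangle$$

is $4G$-Lipschitz. Moving mass $\eta$ by distance at most $\rho$ therefore changes $\mathcal D$ by at most $4G\eta\rho$.

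For (a), let $\eta$ be the mass on the last $h$ samples, and move it to the nearby samples of rank at most $j-h$. Then

$$ah/m\le E_{j-h}-E_j\le\varepsilon+4G\eta Rh/m.$$

Hence $\eta\ge a/(8GR)$. The bound on $M_j$ follows from $\|u\|^2\ge\eta^2/h$.

For (b), split $\{1,\dots,j\}$ into consecutive blocks of lengths between $h$ and $2h$, and average an optimal weight vector within each block. The discrepancy rises by at most $8GRh/m$. Every new weight is at most $1/h$, so the squared norm is at most $1/h$. ∎

### A.1.2 PROOF OF PROPOSITION 2

**Proof:** [1] For $S\succ0$ and $\Sigma\succeq0$, let

$$\Phi(S,\Sigma)=\log\det S+\operatorname{tr}(S^{-1}\Sigma).$$

Diagonalize simultaneously, so that $S=RR^\top$ and $\Sigma=R\operatorname{diag}(\sigma_i)R^\top$. Define

$$S\vee\Sigma=R\operatorname{diag}(\max\{1,\sigma_i\})R^\top.$$

This matrix dominates both $S$ and $\Sigma$, and

$$\Phi(S\vee\Sigma,\Sigma)-\Phi(S,\Sigma)=\sum_{\sigma_i>1}(\log\sigma_i+1-\sigma_i)\le0. \tag{6}$$

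[2] Consider nested partitions of $\mathbb Z$ into intervals, called cells, of lengths $2^k$ for $0\le k\le k_*$, where $2^{k_*}\ge8m$. For a cell $J$, put

$$\Sigma_J=\frac1{\theta|J|}\sum_{i\in J}y_iy_i^\top.$$

Set $S_J=I\vee\Sigma_J$ on the top level, and $S_J=S_{\mathrm{parent}(J)}\vee\Sigma_J$ below it.

On the top level, (6) bounds $\sum_J|J|\Phi(S_J,\Sigma_J)$ by $\theta^{-1}\sum_i\|y_i\|^2$. The function $\Phi$ is affine in $\Sigma$, and $\Sigma_J$ is the average over the two children of $J$. Hence (6) also shows that this sum does not increase from one level to the next. On the level of singletons we obtain

$$\sum_j\log\det S_{\{j\}}\le\theta^{-1}\sum_i\|y_i\|^2.$$

By construction, $S_{\{j\}}\succeq I$, and $S_{\{j\}}\succeq\Sigma_J$ for every cell $J$ containing $j$.

[3] Apply [2] to two systems of cells, with endpoints in $2^k\mathbb Z$ and in $o_k+2^k\mathbb Z$, where $o_k=\sum_{0\le i<k,\ i\text{ even}}2^i$. The second system is nested because $o_{k+1}\equiv o_k\pmod{2^k}$. Call the resulting matrices $S_j'$ and $S_j''$, and put $S_j=S_j'+S_j''-I$.

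For $k\ge2$ we have $2^{k-2}\le o_k\le3\cdot2^{k-2}$, so the two grids are at least $2^{k-2}$ apart. Given $h$, choose $k$ with $2^{k-3}<h\le2^{k-2}$. The window $(j-h,j]$ cannot be split by both grids. It therefore lies in a cell of length $2^k<8h$, which proves the first inequality in (3).

The second follows from $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$. ∎

### A.1.3 PROOF OF PROPOSITION 3

**Proof:** All vectors below lie in a finite-dimensional span, in which determinants are taken. Write $u=u^j$.

[1] *Optimality conditions.* Let $z_i=(\varphi(x_i)-\nu,\sqrt\Lambda\,e_i)$, where $e_i$ is the standard basis of $\mathbb R^m$. Let $\mu_r$ be the point of least norm in the convex hull of $z_1,\dots,z_r$. By (2), $\|\mu_r\|^2=V_r$ and $\mu_j=\sum_iu_iz_i$. Minimality gives

$$\langle\mu_r,z_i\rangle\ge V_r\quad(i\le r),\qquad\langle\mu_j,z_i\rangle=V_j\quad(u_i\ne0). \tag{7}$$

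Fix $l\le L$, and put $r=j-h_l$ and $\gamma=V_r-V_j$. Uniform weights show that $V_r\le4+\Lambda/r\le5$, so $sh_l\le\gamma\le5$. By (7), $\langle\mu_j,\mu_r\rangle\ge V_j$, and hence $\|\mu_j-\mu_r\|^2\le\gamma$.

Define $\xi_l=(\mu_j-\mu_r,\gamma)$ and $f_i=V_r-\langle\mu_r,z_i\rangle$. Then $\|\xi_l\|^2\le6\gamma$, and

$$f_i\le0\quad(i\le r),\qquad f_i=\langle\xi_l,(z_i,1)\rangle\quad(u_i\ne0),\qquad\sum_iu_if_i\ge\frac\gamma2. \tag{8}$$

The first two statements follow from (7). The last follows from $\langle\mu_r,\mu_j\rangle\le(V_r+V_j)/2$.

[2] *One vector per window.* Put $h_0=0$ and $B_k=(j-h_k,j-h_{k-1}]$, and define

$$g_k=h_k^{-1/2}\sum_{i\in B_k}u_i(z_i,1),\qquad t_l=\sum_{k\le l}\sqrt{h_k/h_l}\,\langle\xi_l,g_k\rangle.$$

By (8), $\sqrt{h_l}\,t_l=\sum_{i>r}u_if_i$, and the terms $u_if_i$ with $i\le r$ are nonpositive. Therefore

$$\sqrt{h_l}\,t_l\ge\frac\gamma2+\sum_{k>l}\sqrt{h_k}\,|\langle\xi_l,g_k\rangle|.$$

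This has two consequences. Since $h_k\ge2h_l$ for $k>l$, it gives $\sum_{k>l}\langle\xi_l,g_k\rangle^2\le t_l^2/2$. It also gives $t_l>0$ and $t_l^2\ge\gamma^2/(4h_l)\ge s\gamma/4$.

Let $\tau=s/48$, so that $\tau\|\xi_l\|^2\le t_l^2/2$. With $A_k=\tau I+\sum_{k'=k}^Lg_{k'}g_{k'}^\top$ and $A_{L+1}=\tau I$, we conclude that

$$\xi_l^\top A_{l+1}\xi_l\le t_l^2\qquad\text{for every }l\le L. \tag{9}$$

[3] *The determinant is large.* Let $\eta_k=\log(\det A_k/\det A_{k+1})\ge0$. For $k\le l$, the eigenvalues of $A_{l+1}^{-1}A_k$ are at least one, so each is at most their product. Thus $A_k\preceq e^{\eta_k+\dots+\eta_l}A_{l+1}$, and (9) gives

$$\langle\xi_l,g_k\rangle^2\le\xi_l^\top(A_k-A_{l+1})\xi_l\le\big(e^{\eta_k+\dots+\eta_l}-1\big)t_l^2.$$

Substituting into the definition of $t_l$ and dividing by $t_l$, we get

$$1\le\sum_{k\le l}2^{-(l-k)/2}\big(e^{\eta_k+\dots+\eta_l}-1\big)^{1/2}.$$

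By (4), every $l$ has some $k\le l$ with $\eta_k+\dots+\eta_l\ge c_0(l-k+1)$. Start from $l=L$, choose such a $k$, and repeat with $l=k-1$. This partitions $\{1,\dots,L\}$ and yields

$$\log\det\Big(I+\tau^{-1}\sum_kg_kg_k^\top\Big)=\sum_k\eta_k\ge c_0L. \tag{10}$$

[4] *Removal of the ridge coordinates.* Let $y_i=(\varphi(x_i)-\nu,1)$, so that $\|y_i\|^2\le5$, and let $\bar g_k=h_k^{-1/2}\sum_{i\in B_k}u_iy_i$. The Gram matrix of the $g_k$ is that of the $\bar g_k$ plus a positive semidefinite matrix of trace at most $\Lambda\|u\|^2/h_1$. By (5), this trace is at most $s/C_0=c_0\tau/2$. We use

$$\log\det(X+Y)\le\log\det X+\operatorname{tr}(X^{-1}Y),\qquad X\succ0,\ Y\succeq0. \tag{11}$$

Writing (10) in terms of Gram matrices and applying (11) gives

$$\log\det\Big(I+\tau^{-1}\sum_k\bar g_k\bar g_k^\top\Big)\ge c_0L-\frac{c_0}2\ge\frac{c_0L}2. \tag{12}$$

By Cauchy–Schwarz, $\sum_k\|\bar g_k\|^2\le5\|u\|^2$. The left side of (12) is therefore at most $5\|u\|^2/\tau$. Hence $\|u\|^2\ge sL/C$, which proves (a).

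[5] *The determinant is small at most cutoffs.* Apply Proposition 2 to the vectors $y_i\mathbb I\{i\in\mathcal I\}$ with $\theta=40/(c_0\delta L)$. Then $\sum_{j\in\mathcal I}\log\det S_j\le c_0\delta L|\mathcal I|/4$. Thus $\log\det S_j\le c_0L/4$ outside a set of at most $\delta|\mathcal I|$ cutoffs. This set involves neither $\Lambda$ nor $s$.

Let $j$ be a steep cutoff outside it, and put $\omega_k=\sum_{i\in B_k}u_i^2$. Cauchy–Schwarz and (3) give

$$\bar g_k\bar g_k^\top\preceq\frac{\omega_k}{h_k}\sum_{i\in B_k}y_iy_i^\top\preceq8\theta\omega_kS_j,$$

so $\bar g_k^\top S_j^{-1}\bar g_k\le8\theta\omega_k$. Replace $I$ by the larger matrix $S_j$ in (12), and apply (11):

$$\frac{c_0L}2\le\frac{c_0L}4+\frac{8\theta\|u\|^2}{\tau}.$$

Substituting $\theta$ and $\tau$ gives $\|u\|^2\ge\delta sL^2/C$, which proves (b). ∎

### A.1.4 PROOF OF PROPOSITION 4

**Proof:** Put $h_*=\max\{\Lambda,1\}$. Since $V_{j_0}\le5$ and $\mathrm{ESS}\le m$, we may assume that $m\ge e^2h_*$ and $V_{j_0}>V_m$. Define

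$$\omega(h)=\frac{\bar h}{\log^2(\bar h/h_*)},\qquad\bar h=\max\{h,e^2h_*\}.$$

This function is nondecreasing and is at least $h_*$.

Among intervals $\mathcal I=(p,p+N]\subseteq(j_0,m]$, choose one that maximizes

$$\Psi=\frac{V_p-V_{p+N}}{\omega(N)}.$$

Then $\Psi\ge(V_{j_0}-V_m)/\omega(m)$, so it suffices to find $j\in\mathcal I$ with $\mathrm{ESS}(u^j)\le C/\Psi$. We are done if $\|u^j\|^2>\Psi/(16C_0)$ for some $j\in\mathcal I$. Otherwise,

$$C_0\Lambda\|u^j\|^2\le\Psi\omega(h)/16\qquad\text{for all }j\in\mathcal I\text{ and all }h. \tag{13}$$

Let $s=\Psi\omega(N)/N$ be the average slope on $\mathcal I$. Note that $p\ge j_0\ge\Lambda$.

[1] Suppose that $N\le2^{24}h_*$. Then $s\ge\Psi/C$. By (13), the cutoff $p+N$ is $(s,1)$-steep with $h_1=N$. Proposition 3(a) finishes this case.

[2] Suppose that $N>2^{24}h_*$. Put $\ell=\log(N/h_*)$, so that $s=\Psi/\ell^2$. The number $W$ of powers of two in $[\sqrt{Nh_*},N/32]$ is at least $\ell/4$. Fix one of them, $h$. By the maximality of $\Psi$, every window of length $h$ in $\mathcal I$ satisfies

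$$0\le V_{j-h}-V_j\le\Psi\omega(h)\le4sh. \tag{14}$$

Sum $V_{j-h}-V_j$ over $p+h\le j\le p+N$. Each one-step decrease is counted $h$ times, except for those in the first and last windows. The sum is therefore at least $h(sN-8sh)\ge3shN/4$.

Terms below $sh/4$ contribute at most $shN/4$. By (14), at least $N/8$ cutoffs must then satisfy $V_{j-h}-V_j\ge sh/4$.

Counting pairs $(j,h)$, at least $N/16$ cutoffs have this property for at least $L=\lceil W/16\rceil$ values of $h$. By (13) and (14), these cutoffs are $(s/4,L)$-steep in $\mathcal I$. Proposition 3(b) with $\delta=1/32$ applies to at least one of them and gives

$$\mathrm{ESS}(u^j)\le\frac{C}{s\ell^2}=\frac C\Psi.\qquad∎$$

### A.1.5 PROOF OF PROPOSITION 5 AND COROLLARY 1

**Proof:** Suppose that $M_j(\varepsilon)\ge M$, and take $\Lambda=\varepsilon M$. Inserting the weights of Definition 1 into (2) gives $V_j\le E_j+2\varepsilon$. Since $\mathcal D(u^j)\ge E_j$, we have

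$$V_j\le E_j+2\varepsilon,\qquad\Lambda\|u^j\|^2\le2\varepsilon,\qquad\mathrm{ESS}(u^j)\ge M/2. \tag{15}$$

Also $V_r\ge E_r$ for every $r$.

[1] For (a), let $M=\min_{j_0<j\le m}M_j(\varepsilon)$. If $\Delta<4\varepsilon$, then $\Delta\log^2(1/\varepsilon)\le C$, and $M\le m$ suffices.

Otherwise, take $\Lambda=\varepsilon M$. Then $\Lambda\le(j_0+1)/2\le j_0$ and $\max\{\Lambda,1\}\le\varepsilon m$. The bounds (15) hold for all $j>j_0$, and they imply $V_{j_0}-V_m\ge\Delta/2$. Proposition 4 gives $M\Delta\log^2(1/\varepsilon)\le Cm$. Adding $M\le m$ proves (a).

[2] For (b), let $L=\lfloor\frac14\log_2(1/\varepsilon)\rfloor\ge1$. The range $[\varepsilon^{1/2}m,\varepsilon^{1/4}m]$ contains powers of two $h_1<\dots<h_L$. If $a_j<4C_0\sqrt\varepsilon$, both claims follow from $M_j(\varepsilon)\le m$.

Otherwise, take $\Lambda=\varepsilon M_j(\varepsilon)$ and $s=a_j/(2m)$. Then $\Lambda\le j/2\le j-h_L$, and (15) gives

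$$V_{j-h_k}-V_j\ge2sh_k-2\varepsilon\ge sh_k\ge2C_0\varepsilon\ge C_0\Lambda\|u^j\|^2.$$

So $j$ is $(s,L)$-steep in $(0,m]$. Both claims follow from Proposition 3 and (15). We may let $\Lambda$ and $s$ depend on $j$, because the exceptional set does not depend on them.

[3] For the corollary, restrict the supremum to the two hypotheses, and let $Z,Z'$ be their Rademacher sums. Both are centered, so $\mathbb E\max\{Z,Z'\}=\frac12\mathbb E|Z-Z'|$. Khintchine's inequality states that $\mathbb E|\sum_i\pm b_i|\ge\|b\|/\sqrt2$ for independent uniform signs. The complexity is therefore at least $\kappa j\|u\|/(2\sqrt2N_0)$. Now apply (a). ∎

### A.1.6 PROOF OF PROPOSITION 6

**Proof:** [1] Let $H=\sum_{i=1}^d1/i\le1+\log d$ and $\rho=1-H/d$. Define coefficients by

$$\sum_{i\ge0}b_iz^i=(1-\rho z)^{-1/2},\qquad\sum_{i\ge0}\alpha_iz^i=\frac{(1-\rho z)^{1/2}}{1-z}.$$

The product of these series is $1/(1-z)$, so $\sum_{i=0}^kb_{k-i}\alpha_i=1$ for every $k$.

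We have $0\le b_i=\rho^i\binom{2i}i4^{-i}\le(i+1)^{-1/2}$ and $\sum_ib_i=\sqrt{d/H}$. Moreover,

$$0\le\alpha_i=b_i+(1-\rho)\sum_{l<i}b_l\le b_i+\sqrt{H/d}.$$

Consequently $\sum_{i<d}b_i^2\le H$ and $\sum_{i<d}\alpha_i^2\le4H$.

[2] In $\mathbb R^d$, define

$$\psi_i=\frac1{2\sqrt H}\sum_{l=1}^i\alpha_{i-l}e_l,\qquad\nu=\sqrt{\frac\Delta d}\sum_{l=1}^de_l,\qquad\psi_*=\frac32\nu-\frac1{4d}\sum_{i=1}^d\psi_i.$$

Then $\|\psi_i\|\le1$, $\|\nu\|\le1/2$ and $\|\psi_*\|\le1$. The ranked pool consists of $dt$ zero features, then $t$ copies of each of $\psi_1,\dots,\psi_d$, and finally $4dt$ copies of $\psi_*$. Its mean is $\nu$, so $E_m=0$. Also $E_{dt}=\|\nu\|^2=\Delta$.

[3] Let $j\ge dt$, and let $k\le d$ be the number of complete groups among $\psi_1,\dots,\psi_d$ that the cutoff admits. Give group $i\le k$ the total weight $2\sqrt{\Delta H/d}\,b_{k-i}$, divided evenly among its copies. These weights sum to at most $2\sqrt\Delta\le1$. Divide the rest evenly among the zeros.

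The convolution identity shows that the weighted mean is $\sqrt{\Delta/d}\sum_{l\le k}e_l$. Hence

$$\mathcal D(u)=\Delta\Big(1-\frac kd\Big),\qquad\|u\|^2\le\frac{4\Delta H^2+1}{dt}.$$

If $k=d$, these weights are optimal. If $k<d$, every admitted feature lies in the span of $e_1,\dots,e_{k+1}$. Thus $E_j\ge\mathcal D(u)-\Delta/d$, and the excess is at most $\varepsilon$. When $t=1$ there is no incomplete group, so the excess is zero. This proves the bounds on $M_j$.

[4] For $dt\le j\le2dt$, the same estimates give $|E_j-\Delta(2-6j/m)|\le\Delta\varepsilon$. If $d\ge12^4$ and $m/4\le j\le m/3$, every window in the definition of $a_j$ stays in this range. Since $h\ge\varepsilon m$,

$$E_{j-h}-E_j\ge\Delta\Big(\frac{6h}m-2\varepsilon\Big)\ge\frac{4\Delta h}m.$$

Therefore $a_j\ge4\Delta$. ∎
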